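# The Modified Optimal Velocity Model with Random Delays: Equilibration Times of Globally Stable Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction delays differ between drivers, so a long platoon may contain a few who are barely stable. We determine the worst-case time that the non-linear Modified Optimal Velocity Model (MOVM) needs to equilibrate when its $N$ delays are drawn independently below the critical delay, with positive density at that value. We assume that a single follower is globally stable up to the critical delay and has a supercritical Hopf bifurcation. We verify both properties near the steepest point of optimal velocity functions such as Bando's. Each follower on its own then settles in bounded time. The platoon, however, is governed by the mean logarithmic gain $\gamma$ of a driver at the Hopf frequency. If $\gamma<0$ and the optimal velocity function saturates exponentially, the equilibration time has order between $N$ and $N\log^3N$. If $\gamma>0$ and the tolerance is small, it has order $N^2$: to leading order, each vehicle adds $\gamma$ divided by the smallest rate of convergence ahead of it. We identify the limit law, and show that moving a few drivers to the rear reduces the quadratic term.

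## I. Introduction

A platoon that has been disturbed should return to uniform flow, and it should do so quickly. Car-following models with delayed feedback give precise answers to the first requirement [1]–[3]. For the MOVM, Kamath, Jagannathan and Raina [3] showed that uniform flow is locally stable exactly when every delay is below a critical value $\tau_{cr}$. They also studied the rate of convergence of a pair of vehicles, and wrote the equilibration time of the platoon as a sum of pairwise settling times.

In this paper, we ask what that sum amounts to when the platoon is long and its drivers differ. One feature of the MOVM decides the answer: the Hopf frequency does not depend on the delay. Hence all barely stable drivers ring at nearly the same frequency. If the vehicles behind such a driver amplify this frequency, a very faint ringing keeps them away from equilibrium.

### A. Related work on car-following models

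The optimal velocity model and its delayed form are due to Bando *et al.* [1], [2]. Linear string and convective instability are reviewed in [4], and long-wavelength stability conditions for heterogeneous drivers are given in [5]. These results do not yield equilibration times once disturbances saturate.

Apart from [3], the closest study we know is by Ramana and Jabari [6]. They simulate Newell's model on a ring with random parameters and reaction times, and find that the reaction times do not change the relaxation exponents. Those exponents come from clustering behind cars of low maximal speed [7]. Extreme drivers also dominate in our setting, but through their damping.

That an amplifying medium turns a weak source into a large pattern is familiar from [8]. The cube-root response of a critical Hopf cell, which appears in our estimates, is known from feed-forward networks [9]. We also use normal forms [10], [11], Popov's frequency method [12], and expansions in exponentials in the manner of Lyapunov's first method.

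### B. Our contributions

Under the assumptions of Section II, we obtain the following.

1. If $\gamma<0$ and the optimal velocity function saturates exponentially, the equilibration time is $N^{1+o(1)}$ (Theorem 1).
2. If $\gamma>0$ and the tolerance is small, it is asymptotic to $\gamma\sum_k1/\min_{l\le k}\sigma_l$, where $\sigma_l$ is the rate of convergence of pair $l$. Divided by $N^2$, it converges in law to the integral of an extremal process (Theorem 2).
3. We derive design guidelines for the sensitivity and for the order of the drivers.

Section II describes the model and Section III treats one pair of vehicles. Sections IV and V analyze the two regimes, and Section VI concludes.

## II. Models

### A. The setting

The leader has constant velocity $V(y^*)$, and $a>0$ is the sensitivity. The Optimal Velocity Function (OVF) $V:\mathbb R\to\mathbb R$ is bounded, non-decreasing, Lipschitz and analytic near $y^*$, with $\tilde d=V'(y^*)>0$. As in [3], collisions are not modeled. With $y_0\equiv y^*$, the headways $y_k$ and relative velocities $v_k=\dot y_k$ obey
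$$\dot v_k(t)=a\big(V(y_{k-1}(t-\tau_{k-1}))-V(y_k(t-\tau_k))-v_k(t-\tau_k)\big),\qquad 1\le k\le N.\tag{1}$$
Put $u_k(t)=y_k(t-\tau_k)-y^*$, $f(u)=a(V(y^*+u)-V(y^*))$, $d=a\tilde d$ and $\varphi(u)=f(u)-du$. Then $u_k$ solves
$$\ddot u(t+\tau)+a\dot u(t)+f(u(t))=h(t)\tag{2}$$
with $\tau=\tau_k$ and $h=f(u_{k-1})$. The size of its state is $\langle u\rangle_t=\max_{[t,t+\tau]}(|u|+|\dot u|)$.

Fix $0<\epsilon<R$, and consider all initial histories with $|y_k-y^*|\le R$ and $|v_k|\le R$. The *equilibration time* $T_N^e$ is the supremum, over these histories, of the times at which some $|y_k-y^*|$ or $|v_k|$ exceeds $\epsilon$.

### B. The linearized pair

Let $\Delta(\mu)=\mu^2e^{\mu\tau}+a\mu+d$ and $G=d/\Delta$. Define $\chi>0$ and $\theta\in(0,\pi/2)$ by $d+\mathrm ia\chi=\chi^2e^{\mathrm i\theta}$. Then $\tau_{cr}=\theta/\chi$ [3]. Writing $\delta=\tau_{cr}-\tau$, we have
$$g:=|G(\mathrm i\chi)|=\frac{\cos\theta}{2\sin(\chi\delta/2)}.\tag{3}$$
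For integers $|m|\ge2$ we have $|\Delta(\mathrm im\chi)|\ge(m^2-|m|)\chi^2$. Hence
$$G(0)=1,\qquad |G(\mathrm im\chi)|\le\tfrac12\quad(|m|\ge2).\tag{4}$$

The *rate of convergence* $\sigma$ is minus the largest real part of a zero of $\Delta$. It is comparable to $\delta$. For $\delta$ at most a small $\delta_0$, the rightmost zeros are a simple pair $\lambda,\bar\lambda$, and implicit differentiation gives
$$\lambda=\mathrm i\chi-\Lambda\delta+O(\delta^2),\qquad \Lambda=\frac{\chi^2}{1+\cos^2\theta+\mathrm i(\theta-\sin\theta\cos\theta)}.\tag{5}$$

We use variation of constants and spectral decomposition [10, Chapters 6 and 7]. The constants are uniform in $\tau\in[0,\tau_{cr}]$ by compactness. For $t\ge T$,
$$u=u^0+\mathcal K(h-\varphi(u)),\qquad \mathcal Kq(t)=\int_T^tK(t-t')q(t')\,dt',\tag{6}$$
where $K$ has Laplace transform $1/\Delta$. For a small $\nu_1>0$ and $\hat\sigma=\min(\sigma,\nu_1)$, we have $|K(t)|\le Ce^{-\hat\sigma t}$ and $|u^0(t)|\le Ce^{-\hat\sigma(t-T)}\langle u\rangle_T$. If $\delta\le\delta_0$, then
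$$u=2\operatorname{Re}z+w,\qquad \dot z=\lambda z+b(h-\varphi(u)),\qquad b=1/\Delta'(\lambda).\tag{7}$$
Here $z$ is a bounded linear functional of the state. The part $w$ satisfies a formula like (6), with kernel and free term decaying at a fixed rate $\nu>3\sigma$.

### C. Assumptions

The delays are independent and identically distributed in $[0,\tau_{cr})$, with $\mathbb P(\delta<x)\sim px$ as $x\downarrow0$ for some $p>0$. This holds when a law whose density is continuous and positive at $\tau_{cr}$ is conditioned on local stability. We set
$$\gamma=\mathbb E\log g,\qquad\gamma_+=\max(\gamma,0),\qquad \sigma_k^*=\min_{l\le k}\sigma_l.$$

We assume throughout that a single follower has two properties.

**(A1) Global stability.** For $0\le\tau\le\tau_{cr}$ and $h=0$, the only solution of (2) with $u$ and $\dot u$ bounded on $\mathbb R$ is zero.

**(A2) Supercriticality.** At $\tau=\tau_{cr}$, the Lyapunov coefficient
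$$c_1=-b\left(\frac{f'''(0)}2-\frac{f''(0)^2}d-\frac{f''(0)^2}{2\Delta(2\mathrm i\chi)}\right)$$
has negative real part.

Section III-C verifies both on an interval of equilibria. Unless stated otherwise, positive constants $C,c$ depend only on $a,V,y^*,R$ and the law of the delays.

## III. A Single Pair of Vehicles

### A. A priori bounds

Since $a\tau\le\theta\sin\theta<\pi/2$, the equation $\dot v(t+\tau)+av(t)=0$ is exponentially stable, uniformly in $\tau$. As $f$ is bounded, it follows that $|\dot u_k|\le C$. We consider only solutions of (2) with this bound. For them, the same stability gives, for $\rho\le1/2$,
$$|u|,|h|\le\rho\ \text{ on }[t-C\log(1/\rho),t]\quad\Longrightarrow\quad\langle u\rangle_t\le C\rho.\tag{8}$$

**Lemma 1.** *Uniformly in $N$, the delays and the initial histories, $\max_k|u_k(t)|=o(\sqrt t)$ as $t\to\infty$. If $V$ approaches its limits exponentially fast, the bound is $O(\log t)$.*

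*Proof.* Let $\xi_k(t)=u_k(t)+\dot u_k(t+\tau_k)/a$. Then $|\xi_k-u_k|\le C$ and $a\dot\xi_k=f(u_{k-1})-f(u_k)$. Thus $X=\max(0,\xi_1,\dots,\xi_N)$ satisfies $a\dot X\le\psi(X)$ almost everywhere, where $\psi(x)=f(x+C)-f(x-C)$ is integrable. If $X(0)\le L$ and $X(t)\ge2L$, then
$$t\ge a\int_L^{2L}\frac{dx}{\psi(x)}\ge\frac{aL^2}{\int_L^\infty\psi}.$$
This gives both upper bounds. The lower bounds are symmetric. ∎

### B. Settling under a small input

**Lemma 2.** *For $\delta\le\delta_0$ there is a polynomial $\zeta=z+O(|z|^2)$ in $z,\bar z$ with the following property. If $\rho$ is small, and $|u|\le\rho$ and $|h|\le\rho^3$ on $[t-C\log(1/\rho),t]$, then at time $t$*
$$\zeta=O(\rho),\qquad u=2\operatorname{Re}\zeta+O(\rho^2),\qquad\dot\zeta=\lambda\zeta+c_1(\tau)|\zeta|^2\zeta+bh+O(\rho^4).\tag{9}$$
*The coefficient $c_1(\tau)$ is continuous and equals $c_1$ at $\tau_{cr}$.*

*Proof.* After discarding initial pieces of the window, (8) gives $z=O(\rho)$, and (7) gives $w=O(\rho^2)$. Also,
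$$z(t-t')=e^{-\lambda t'}z(t)+O(\rho^2t'e^{\sigma t'}).$$
Insert this in the formula for $w$. Since $\nu>3\sigma$, we find that $w(t)$ is a quadratic form in $z(t),\bar z(t)$ up to $O(\rho^3)$. At $\tau_{cr}$ this form is $-f''(0)\big(|z|^2/d+\operatorname{Re}(z^2/\Delta(2\mathrm i\chi))\big)$.

Hence $\dot z-\lambda z-bh$ is a polynomial with terms of degrees two and three, up to $O(\rho^4)$. The Poincaré transformation [11] removes all its monomials except $|z|^2z$. It changes the forcing by $O(\rho|h|)$. ∎

**Lemma 3.** *There is $c_0>0$ such that, if $\rho\le1/2$ and $|h|\le c_0\rho^3$ on $[T,\infty)$, then $\langle u\rangle_t\le\rho$ for*
$$t\ge T+C|u(T)|+C\min\big(\rho^{-2},\ \delta^{-1}\log^2(1/\rho)\big).$$

*Proof.* First, the identity $a\dot\xi=h-f(u)$ shows that $u$ enters a fixed interval within time $C|u(T)|+C$, and stays there.

Next, fix a small $\rho_1$. If $c_0$ is small enough, then $|u|\le\rho_1$ after a further bounded time. Otherwise, translates of solutions with inputs tending to zero would have a limit contradicting (A1).

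Finally, suppose that $|u|\le r\le\rho_1$ and $|h|\le c_0r^3$ on a half-line. We show that $|u|\le r/2$ after time $C/(\delta+r^2)+C\log(1/r)$. For $\delta\ge\delta_0$, this follows from (6). For $\delta<\delta_0$, (9) and (A2) give
$$\tfrac{d}{dt}|\zeta|\le-\sigma|\zeta|-c|\zeta|^3+C(c_0+r)r^3.$$
The right side is at most $-c(\delta+r^2)|\zeta|$ while $|\zeta|\ge r/8$, which proves the claim. Repeat this halving down to $\rho/C$, decreasing $c_0$ if needed, and apply (8). ∎

In particular, a lone follower settles within time $C(1+\epsilon^{-2})$, however close its delay is to $\tau_{cr}$.

### C. Verification of the assumptions

**Proposition 1.** *Let $V$ be continuously differentiable, and let $V'$ attain its maximum only at $y_m$. Suppose that $V$ is analytic near $y_m$ and $V'''(y_m)<0$. Then, for every $a>0$, (A1) and (A2) hold for all $y^*$ in a neighborhood of $y_m$.*

This covers the Bando and trigonometric OVFs of [3].

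*Proof.* First let $y^*=y_m$. Then $f''(0)=0$ and, at $\tau_{cr}$, $\operatorname{Re}\Delta'(\mathrm i\chi)=-a-d\tau_{cr}$. This gives (A2). For $\tau=0$, (A1) follows from the decay of $\dot u^2/2+\int_0^uf$.

For $\tau>0$, choose $\omega\in(0,\theta]$ with $\omega\sin\omega=a\tau=\chi\tau\sin\theta$. Then $\chi\tau\le\omega$, so $d\tau^2\le d_c:=\omega^2\cos\omega<1$. Rescale time so that $\tau=1$. Now $a=\omega\sin\omega$, and $0<f(u)/u<d_c$ for $u\ne0$. Put
$$\Pi(x)=x^2-Bx\sin x-d_c\cos x+a(B-a),\qquad B=\frac{2\omega+d_c\sin\omega}{\sin\omega+\omega\cos\omega}\in[1,\pi+1].$$
Then $\Pi(\omega)=\Pi'(\omega)=0$, and
$$\Pi'(x)/x=2-(B-d_c)\frac{\sin x}x-B\cos x$$
increases on $(0,\pi]$. For $x\ge\pi$, we have $x^2-Bx\sin x\ge\pi^2>d_c+a^2$. Thus $\Pi\ge0$ on $\mathbb R$.

Write $Pv(t)=\ddot v(t+1)+a\dot v(t)$ and $q=(B-2a)/d_c$. The quadratic form $\int(-Pv)(v+q\dot v+Pv/d_c)\,dt$ has Fourier symbol $-x^2\Pi(x)/d_c\le0$. Apply it to a bounded solution $u$, cut off smoothly outside $[-L,L]$. Since $-Pu=f(u)$,
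$$\int_{-L}^Lf(u)\big(u-f(u)/d_c\big)\,dt\le Ce_L^2,$$
where $e_L$ is the maximum of $|u|+|\dot u|+|\ddot u|$ within a fixed distance of $\pm L$. The integrand is positive for $u\neq0$. Hence $u$, and then $\dot u$ and $\ddot u$, tend to zero at $\pm\infty$. So $e_L\to0$ and $u=0$.

Now let $y^*$ be near $y_m$. Condition (A2) persists by continuity. Bounded solutions on $\mathbb R$ are uniformly bounded, by the first step of Lemma 3. By compactness, their suprema tend to zero as $y^*\to y_m$. The halving step does not use (A1) and has locally uniform constants, so it forces them to vanish. ∎

### D. Expansions in exponentials

Let $\mathcal S\subset\{\operatorname{Re}\mu\le0\}$ be a Borel set closed under addition and conjugation. For small $\Sigma>0$, put $\mathcal E=\mathcal S\cap\{\operatorname{Re}\mu>-\Sigma\}$. An *expansion* on $[T,\infty)$ is a representation
$$h(t)=\int_{\mathcal E}e^{\mu t}\,dH(\mu)+r(t).$$
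The complex measure $H$ is its *principal part*, and $r$ is its *remainder*. Set
$$|H|_T=\int e^{T\operatorname{Re}\mu}\,d|H|,\qquad\|h\|_T=|H|_T+\sup_{t\ge T}e^{\Sigma(t-T)}|r(t)|.$$
We multiply expansions by convolving the measures and moving the mass outside $\mathcal E$ to the remainder. This gives a Banach algebra, and $f$ acts on its small elements by its power series. If $\mathcal E$ is finite, a function determines its expansion.

To describe the action of $\mathcal K$, take $T=0$. If $\hat\sigma>\Sigma$, then
$$\mathcal Ke^{\mu t}=\frac{e^{\mu t}}{\Delta(\mu)}-\int_t^\infty K(t')e^{\mu(t-t')}dt'.\tag{10}$$
The last term, $\mathcal Kr$ and $u^0$ are remainders, and $\mathcal K$ has norm at most $C/(\hat\sigma-\Sigma)$.

If $\delta\le\delta_0$ and $\mu\ne\lambda,\bar\lambda$, then (7) gives
$$\mathcal Ke^{\mu t}=\frac{e^{\mu t}}{\Delta(\mu)}-\frac{be^{\lambda t}}{\mu-\lambda}-\frac{\bar be^{\bar\lambda t}}{\mu-\bar\lambda}+O(e^{-\nu t}).\tag{11}$$
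When $\sigma<\Sigma$, we will always have $\lambda\in\mathcal E$. In that case, writing $\int_0^t=\int_0^\infty-\int_t^\infty$ expresses $\mathcal Kr$ through $e^{\lambda t}$, $e^{\bar\lambda t}$ and a remainder. Its norm is at most $C\|r\|_0/(\Sigma-\sigma)$. In all cases, $\|u^0\|_T\le C\langle u\rangle_T$.

**Lemma 4.** *Suppose that $\mathcal K$ has norm at most $\Gamma\ge3+1/\delta$ on a closed subspace containing $h$ and all products. Let $\|h\|_T\le\eta\le c\Gamma^{-3}$, and put $T'=T+C|u(T)|+C\delta^{-1}\log^2(1/\eta)$. Then $u$ has an expansion with*
$$\|u\|_{T'}\le C\Gamma\eta,\qquad\|f(u)-d(u^0+\mathcal Kh)\|_{T'}\le C\Gamma^3\eta^2,\tag{12}$$
*where $u^0$ and $\mathcal K$ start at $T'$, and $\|u^0\|_{T'}\le C\Gamma\eta$.*

*Proof.* Apply Lemma 3 with $\rho=(\eta/c_0)^{1/3}$, which is at most a small multiple of $\delta$. From the resulting time $T_1$, (6) and Gronwall's inequality give
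$$|u(t)|\le C\rho e^{-\hat\sigma(t-T_1)/2}+C\eta/\delta.$$
By (8), $\langle u\rangle_{T'}\le C\Gamma\eta$. The right side of (6) is now a contraction on a ball of radius $C\Gamma\eta$ in the algebra. By uniqueness, its fixed point represents $u$. The second bound follows from $f(u)=du+\varphi(u)$. ∎

## IV. The Attenuating Regime

In this section, $\gamma<0$ and $V$ approaches its limits exponentially fast. Frequencies other than $\chi$ may still be strongly amplified. The expansions remove them, because only frequencies near $\chi\mathbb Z$ decay slowly.

We work on the event $\sum_k1/\delta_k\le N^{3/2}$. Its probability tends to one, since this sum is $O_{\mathbb P}(N\log N)$. Take
$$\mathcal S=\mathrm i\chi\mathbb Z+\{\mu:|\mu|\le-C_1\operatorname{Re}\mu\},$$
with $C_1$ so large that $\mathcal S$ contains the disc $|\mu-\lambda|\le\sigma/2$ whenever $\delta\le\delta_0$. Fix a small $\Sigma_0$. Choose $\Sigma\in[\Sigma_0,2\Sigma_0]$ at distance at least $\Sigma_0/(2N+2)$ from every $\sigma_k$.

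Define the *forced response* to $e^{\mu t}$ to be $G(\mu)e^{\mu t}$, with one exception. If $\sigma\le\sqrt{\Sigma_0}$ and $|\mu-\lambda|\le\sigma/4$, we combine the first two terms of (11) and use
$$\frac1{2\pi\mathrm i}\oint_{|\mu'-\lambda|=\sigma/2}\frac{G(\mu')e^{\mu't}}{\mu'-\mu}\,d\mu'.$$
We do likewise near $\bar\lambda$. Near $\mathrm i\chi$ we have $|\Delta(\mu')|\ge c|\mu'-\lambda|$, so this expansion has norm at most $C/\sigma\le Cg$.

With this convention, Lemma 4 applies with $\Gamma=N^2$. Moreover, $d(u^0+\mathcal Kh)$ consists of the forced response to $H$, multiples of $e^{\lambda t}$ and $e^{\bar\lambda t}$, and a remainder.

The forced response multiplies the mass near $\pm\mathrm i\chi$ by at most
$$\tilde g=\begin{cases}ge^{C\sqrt{\Sigma_0}},&\sigma>\sqrt{\Sigma_0},\\ Cg,&\sigma\le\sqrt{\Sigma_0},\end{cases}$$
where $C$ is independent of $\Sigma_0$. Fix $\Sigma_0$ so that $\mathbb E\log\tilde g<0$. Since $\mathbb E\tilde g^{1/2}<\infty$, some $q\in(0,1)$ satisfies $\mathbb E\tilde g^q\le1$. By Markov's inequality, with probability at least $1-1/N$, all products of consecutive $\tilde g_k$ are at most $N^{3/q}$.

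The mass near $\mathrm im\chi$ with $|m|\ge2$ does not increase, by the estimate behind (4). Near zero, $|G(\mu)|\le e^{-C\operatorname{Re}\mu}$ on $\mathcal E$, so a bounded wait offsets any increase there.

Let $\eta=N^{-8-3/q}$ and $T_0=0$, and suppose that $\|f(u_{k-1})\|_{T_{k-1}}\le\eta$. Apply Lemma 4, and then wait a further time $C\delta_k^{-1}\log N$. This reduces the multiples of $e^{\lambda t},e^{\bar\lambda t}$ and the remainder below $\eta^2$. By Lemma 1, as long as $T_{k-1}\le N^2$, we arrive at a time
$$T_k\le T_{k-1}+C\delta_k^{-1}\log^2N.$$
Let $X_k$ be the norm at $T_k$ of the principal part of $f(u_k)$ near $\pm\mathrm i\chi$, and let $X_k'$ be the norm of the rest of the principal part. By (12),
$$X_k\le\tilde g_kX_{k-1}+CN^6\eta^2,\qquad X'_k\le X'_{k-1}+CN^6\eta^2.$$
Hence $\|f(u_k)\|_{T_k}\le CN^{7+3/q}\eta^2\le\eta$, and the induction continues. It ends with $T_N\le C\log^2N\sum_k1/\delta_k$. By Lemma 3, every pair has settled after a further time $O(\log N)$.

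For a lower bound, start with $u_k\equiv R$ for all $k\ge1$. If $u_{k-1}=R$ on $[0,S]$, then $u_k=R$ on $[0,S+\tau_k]$. Thus $T_N^e\ge\tau_1+\dots+\tau_{N-1}$. We have proved the following.

**Theorem 1.** *Under the assumptions of Section II, let $\gamma<0$, and let $V$ approach its limits exponentially fast. Then $T_N^e=O_{\mathbb P}(N\log^3N)$, and $T_N^e\ge cN$ with probability tending to one.*

## V. The Amplifying Regime

We now find the term of order $N^2$. No condition on the tails of $V$ is needed. The argument has four steps.

*Step 1:* We single out the finitely many drivers whose rates are of order $1/N$.

*Step 2:* We bound the time at which each vehicle becomes quiet.

*Step 3:* We show that the signal at the edge of the quiet region is a single decaying mode.

*Step 4:* We show that this mode leaves the next, slower driver ringing. The waiting times therefore add up.

### A. The environment

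Fix an integer $J$ and put $\Sigma=J/N$. Driver $k$ is *slow* if $\sigma_k<\Sigma$, *fast* otherwise, and a *record* if $\sigma_k=\sigma_k^*$. Let $L_k=\log(C_*/\delta_k)$ and $\Gamma_k=e^{2L_k}$, where $C_*$ is a large constant.

When $\gamma>0$, put $\gamma'=\gamma/30$. Call $n$ *$M$-regular* if, for all $1\le m\le n$, each of
$$\Big|\sum_{n-m<l\le n}(\log g_l-\gamma)\Big|,\qquad\Big|\sum_{n-m<l\le n}(L_l^2-\mathbb EL_1^2)\Big|,\qquad L_{n-m+1}$$
is at most $M+\gamma'm$.

We may argue along deterministic sequences of platoons with the following properties.

- **(E1)** The points $(k/N,N\sigma_k)$ converge to a locally finite configuration $\{(x_m,r_m)\}$ in $[0,1]\times[0,\infty)$. The $x_m$ are distinct and lie in $(0,1)$. The numbers $1,r_1,r_2,\dots$ are rationally independent, and no ratio $r_m/r_{m'}$ lies in the countable set of Lemma 6 below.
- **(E2)** The partial sums of $\log g_l-\gamma$ and of $L_l^2-\mathbb EL_1^2$ are uniformly $o(N)$.
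- **(E3)** If $\gamma>0$, the predecessors of all slow drivers are $M$-regular for some fixed $M$. Also, some index $N-o(N)$ is $M_0$-regular, where $M_0$ does not depend on $J$ or on the sequence.

Indeed, by (5) the points converge in law to a Poisson process of intensity $p/\operatorname{Re}\Lambda$ [13]. This process satisfies (E1) almost surely. Property (E2) follows from the law of large numbers.

By the strong law, the probability that $n$ is not $M$-regular tends to zero as $M\to\infty$, uniformly in $n$. This event is independent of $\tau_{n+1}$. A union bound therefore shows that the least $M$ in (E3) is tight. The ergodic theorem, applied to a two-sided sequence of delays, supplies the $M_0$-regular index. Skorokhod's representation along subsequences completes the reduction.

From here on, $O(\cdot)$, $o(\cdot)$ and constants $c'>0$ may depend on $J$ and on the sequence. The constants $C,c,C_M,c_M$ do not.

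### B. The upper bound

Let $\mathcal S$ consist of the non-empty finite sums of the roots $\lambda_k,\bar\lambda_k$ of slow drivers. Then $\mathcal E$ has boundedly many elements, each of the form $\mathrm im\chi+O(1/N)$. By (E1), a slow root is not a sum of two or more slow roots, and it is at distance at least $c'/N$ from the rest of $\mathcal E$.

For a slow driver $k$, we apply Lemma 4 on the subspace with no mass at $\lambda_k,\bar\lambda_k$. For a fast driver, we use the whole algebra. The norm of $\mathcal K$ is at most $C/\delta_k$ if $\sigma_k\ge2\Sigma$, and is $O(N)$ otherwise. So $\Gamma_k$ is admissible for large $N$.

By induction, $f(u_k)$ has an expansion whose principal part $F_k$ involves only the slow drivers $l\le k$. For fast $k$, the principal part $U$ of $u_k$ solves $U=(F_{k-1}-\varphi(U))/\Delta_k$, with products truncated to $\mathcal E$. This equation determines $U$ in order of decreasing real part, and it does not involve time. Solving it by contraction in any of the norms $|\cdot|_t$ gives
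$$|F_k-G_kF_{k-1}|_t\le C\Gamma_k^3|F_{k-1}|_t^2\qquad\text{whenever }|F_{k-1}|_t\le c\Gamma_k^{-3}.\tag{13}$$

Put $\varepsilon_k=1/(N\delta_k)$. For fast $k$ and $\mu\in\mathcal E$, we have $|\Delta_k(\mu)|\ge c'\delta_k$. With (3) and (4), this yields
$$|G_k(\mu)|=g_ke^{O(\varepsilon_k)}\ \text{ near }\pm\mathrm i\chi,\qquad|G_k(\mu)|\le e^{O(\varepsilon_k)}\ \text{ elsewhere}.\tag{14}$$
The $\varepsilon_k$ are bounded, and only boundedly many exceed any given positive number. Hence, along a run of fast drivers, $G_k\cdots G_{l+1}$ has norm at most $e^{\gamma_+(k-l)+\Omega}$, where $\sqrt N\le\Omega=o(N)$.

We now construct times $T_k$ with $\|f(u_k)\|_{T_k}\le1$, starting from $T_0=0$. All of them will be $O(N^2)$. At such times, Lemma 1 gives $|u_k|\le1/\Sigma$.

For slow $k$, Lemma 4 allows $T_k=T_{k-1}+O(N\log^2N)$. For fast $k$, the remainder of the input falls below $c\Gamma_k^{-3}$ within time $CL_k/\Sigma$, and $1/\delta_k\le C/\Sigma$. So we may take
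$$T_k=\max(T_{k-1},t_k)+C_2L_k^2/\Sigma\qquad\text{provided }|F_{k-1}|_{t_k}\le c\Gamma_k^{-3}.\tag{15}$$

Ahead of the first slow driver, $F_k=0$. Consider the run behind a slow driver $j$, and set
$$t_k=T_j+\frac{\gamma_+(k-j)+5\Omega}{\sigma_j^*}.$$
Induction on $l$ shows that $|F_l|_{t_k}\le2e^{-\gamma_+(k-l)-4\Omega}$ for $j\le l\le k$. Indeed, the linear propagation of $F_j$ contributes at most half of this bound, and the errors in (13) contribute at most $O(N^7e^{-3\Omega})$ times the bound.

Thus (15) applies. By (E2), whenever $j$ is slow or zero and $k\ge j$, we may take
$$T_k=T_j+\sum_{j<l\le k}\max\left(\frac{\gamma_+}{\sigma_l^*},\frac{C_2\mathbb EL_1^2}{\Sigma}\right)+o(N^2).\tag{16}$$
After a further time $O(N)$, Lemma 3 places every pair within the tolerance. Therefore
$$T_N^e\le\gamma_+\sum_{k=1}^N\frac1{\sigma_k^*}+\frac{CN^2}J+o(N^2).\tag{17}$$

### C. The edge of the quiet region

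For the lower bound, let $\gamma>0$. Fix $C_3\ge2$ with $\gamma C_3/2\ge C_2(\mathbb EL_1^2+\gamma')$.

Let $j$ be a record with rate $s=\sigma_j\le\Sigma/C_3$ and root $\lambda$. Write $A_k$ for the mass of $F_k$ at $\lambda$, and put $\alpha_k(t)=|A_k|e^{-st}$. We say that $j$ *rings at* $T_j=O(N^2)$ if $\|f(u_j)\|_{T_j}\le1$ and $\alpha_j(T_j)=e^{o(N)}$.

**Lemma 5.** *Let $j$ ring at $T_j$. Let $n>j$ be $M$-regular, with no record in $(j,n]$, and let the last slow driver $j'\le n$ satisfy $n-j'\ge c'N$. Then $\alpha_n(t)=1$ at $t=T_j+\gamma(n-j)/s+o(N^2)$. Moreover, whenever $\alpha_n(t)\le c_M$,*
$$\big|f(u_n(t))-2\operatorname{Re}(A_ne^{\lambda t})\big|\le\big(C_M\alpha_n(t)+o(1)\big)\alpha_n(t).\tag{18}$$

*Proof.* Products have no mass at $\lambda$, so $A_k=G_k(\lambda)A_{k-1}$ exactly. Each slow driver contributes a factor $e^{O(\log N)}$. The first claim now follows from (14) and (E2). In the same way, (16) gives $\alpha_{j'}(T_{j'})=e^{o(N)}$.

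By regularity, drivers with $\varepsilon_l$ above a fixed level lie at distance at least $c'\log N$ from $n$. So, for large $N$, the errors $O(\varepsilon_l)$ over the last $m$ drivers sum to at most $\gamma'm$. For $j'<l=n-m'\le k=n-m$, it follows that
$$\Big|\log\frac{\alpha_k}{\alpha_n}+\gamma m\Big|\le M+2\gamma'm,\qquad\Gamma_l^3\le C_Me^{6\gamma'm'},\qquad\|G_k\cdots G_{l+1}\|\le C_Me^{\gamma(m'-m)+3\gamma'm'}.$$
The first bound also holds for $k=j'$.

Choose $t^\circ$ so that $\alpha_n(t^\circ)$ is a small constant depending on $M$, and put $t_k=t^\circ-\gamma(n-k)/(2s)$. Let $E_k$ be $F_k$ with its masses at $\lambda,\bar\lambda$ removed. We prove by induction on $k\ge j'$ that
$$|E_k|_t\le\big(C_M\alpha_n(t)e^{-\gamma(n-k)/2}+o(1)\big)\alpha_k(t)\le\alpha_k(t)\qquad(t\ge t_k).\tag{19}$$

The exponents in $E_{j'}$ have real part at most $-s-c'/N$, and $t_{j'}\ge T_{j'}+c'N^2$. Hence the linear propagation of $E_{j'}$ contributes at most $e^{-c'N+o(N)}\alpha_k(t)$.

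For the non-linear terms, the induction hypothesis gives $|F_{l-1}|_t\le3\alpha_{l-1}(t)$. Thus $\Gamma_l^3|F_{l-1}|_t\le C_M\alpha_n(t)e^{-\gamma m'/2}$, which is small. By (13), their total contribution is at most
$$C_M\alpha_n^2e^{-\gamma m}\sum_{m'\ge m}e^{-(\gamma-13\gamma')m'}\le C_M\alpha_n\alpha_ke^{-(\gamma-15\gamma')m}.$$
This proves (19).

The same estimates allow us to repeat (15) from $j'$ with these new times $t_k$. By regularity and the choice of $C_3$,
$$T_n\le\max_{j'<k\le n}\Big(t_k+\frac{C_2}\Sigma\sum_{l=k}^nL_l^2\Big)\le t^\circ+\frac{C_M}\Sigma.$$
Since $\Sigma\ge2s$, the remainder of $f(u_n)$ is at most $C_M\alpha_n(t)^2$ for $t\ge t^\circ+C_M/s$. Together with (19), this gives (18). ∎

### D. Passing the oscillation to the next record

A driver forced by a decaying mode could, in principle, be left with none of its own mode. The next lemma shows that this is exceptional. Put $\beta=\Lambda/\operatorname{Re}\Lambda$.

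**Lemma 6.** *For $0<\varkappa<1$, the equation*
$$Z'=-\varkappa\beta Z+c_1|Z|^2Z+e^{-\beta x}\tag{20}$$
*has exactly one solution defined on $\mathbb R$. The limit $\Psi(\varkappa)=\lim_{x\to\infty}e^{\varkappa\beta x}Z(x)$ exists, and it vanishes for at most countably many $\varkappa$.*

*Proof.* Substitute $Z=e^{(2/3-\beta)x}Y$ and $y=-\frac32e^{-2x/3}$. This gives
$$\frac{dY}{dy}=1+c_1|Y|^2Y+\frac{1-\frac32(1-\varkappa)\beta}{y}\,Y.$$
A solution on $(-\infty,-1]$ is bounded, since a large value would blow up backward in finite time.

The limiting field $1+c_1|Y|^2Y$ has a single zero $Y_*$. Its divergence is $4\operatorname{Re}c_1|Y|^2$, and its Jacobian determinant is $3|c_1|^2|Y|^4$. So $Y_*$ is a sink and there are no cycles. By the Poincaré–Bendixson theorem, $Y_*$ is the only bounded complete orbit. Taking limits of translates, we conclude that $Y\to Y_*$ as $y\to-\infty$.

Near the sink, variation of constants on $(-\infty,-X]$ is a contraction for large $X$. This gives existence, uniqueness and real-analytic dependence on $\varkappa\in[0,1]$. The solution extends forward because $\operatorname{Re}c_1<0$.

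Next, $W=e^{\varkappa\beta x}Z$ solves $W'=c_1e^{-2\varkappa x}|W|^2W+e^{-(1-\varkappa)\beta x}$. For $x\ge0$, this gives $|W(x)|\le|W(0)|+\min(x,1/(1-\varkappa))$. Hence
$$\Psi(\varkappa)=W(0)+c_1\int_0^\infty e^{-2\varkappa x}|W|^2W\,dx+\frac1{(1-\varkappa)\beta}.$$
A contraction on $[X,\infty)$ for the pair $(W,\bar W)$, locally uniform in complex $\varkappa$, shows that $\Psi$ is real-analytic on $(0,1)$. As $\varkappa\to1$, the first two terms stay bounded and the third diverges. So the zeros of $\Psi$ are isolated. ∎

**Lemma 7.** *If $j$ rings at $T_j$ and $n+1$ is the next record, then $n+1$ rings at a time $T_j+\gamma(n-j)/s+o(N^2)$.*

*Proof.* Let $u=u_{n+1}$ and $h=f(u_n)$. Let $\lambda'$ and $s'$ be the root and rate of driver $n+1$, so that $\varkappa_N=s'/s\to\varkappa\in(0,1)$.

By (E1) and (E3), Lemma 5 applies to $n$. Define $t^*$ by $|b|\alpha_n(t^*)=s^{3/2}$. Then $t^*=T_j+\gamma(n-j)/s+o(N^2)$. Put
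$$x=s(t-t^*),\qquad Z_N(x)=s^{-1/2}e^{-\mathrm i(\chi t+\phi)}\zeta(t),\qquad\chi t^*+\phi=\arg(bA_ne^{\lambda t^*}).$$

On every half-line $x\ge x_0$, (18) gives $h=O(s^{3/2})$. Apply Lemmas 1 and 3 with $\rho$ a large multiple of $s^{1/2}$. This gives $u=O(s^{1/2})$ for $x\ge x_0+1$.

By Lemma 2, the functions $Z_N$ are locally bounded and equicontinuous. In their equation, the conjugate part of the forcing oscillates at a frequency of order $1/s$, so it vanishes upon integration as $N\to\infty$. By (5), every limit solves (20) on $\mathbb R$. Thus $Z_N\to Z$ locally uniformly.

To control $x\to\infty$, take a large constant $D$. As long as $|u|\le Ds^{1/2}e^{-\varkappa x/2}$, Lemma 2 applies for $x\ge0$ with $\rho=2Ds^{1/2}e^{-\varkappa x/3}$, because its window has length $o(1+x)$ in the variable $x$. It gives
$$Z_N'=\frac{\lambda'-\mathrm i\chi}sZ_N+c_1(\tau_{n+1})|Z_N|^2Z_N+O(e^{-x})+o(1)e^{-4\varkappa x/3}.$$
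Hence $Z_N=O(e^{-\varkappa_Nx})$, with a constant independent of $D$ once $N$ is large. By (9), this improves the assumed bound on $u$. That bound therefore holds for all $x\ge0$.

It follows that $e^{-(\lambda'-\mathrm i\chi)x/s}Z_N$ has derivative $O(e^{-c'x})$, uniformly in $N$. So its limit at infinity tends to $\Psi(\varkappa)$, which is non-zero by (E1).

For fixed $N$, the expansions give $u=O(e^{-s't})$ and $h=O(e^{-st})$. Thus $w$ and $\zeta-z$ are $o(e^{-s't})$ as $t\to\infty$. The mass $A'$ of $F_{n+1}$ at $\lambda'$ is therefore $d\lim_{t\to\infty}e^{-\lambda't}\zeta(t)$, and
$$|A'|e^{-s't^*}\sim d\,s^{1/2}|\Psi(\varkappa)|.$$
Finally, (16) allows $T_{n+1}=t^*+o(N^2)$. ∎

### E. The limit law

Let $j_0$ be the first driver with $\sigma_{j_0}\le\Sigma/C_3$. The drivers ahead of it, or all drivers if there is none, contribute at most $C_3N^2/J$ to $\sum_k1/\sigma_k^*$.

Give driver $j_0$ the history $u_{j_0}=2N^{-3}\operatorname{Re}e^{\lambda_{j_0}t}$, and start every other pair at equilibrium. The contraction in Lemma 4 applies directly at time zero and gives $\|u_{j_0}-u^0\|_0=O(N^{-4})$. So $j_0$ rings at time zero. By Lemma 7, each later record $j$ rings at a time
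$$\gamma\sum_{j_0<k\le j}\frac1{\sigma_k^*}+o(N^2).$$

Apply Lemma 5 to the last record and the $M_0$-regular index $n=N-o(N)$. Consider one period of the oscillation during which $\alpha_n$ is close to a small constant determined by $M_0$. By (18), $|u_n|$ then exceeds a constant $\epsilon_0>0$ that is independent of $J$ and of the sequence. Hence, for $\epsilon\le\epsilon_0$,
$$T_N^e\ge\gamma\sum_{k=1}^N\frac1{\sigma_k^*}-\frac{CN^2}J-o(N^2).$$
We combine this with (17) and let $J\to\infty$. The limit of the sum follows from (E1) by bounded convergence. This proves our main result.

**Theorem 2.** *Under the assumptions of Section II, there is $\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$,*
$$T_N^e=\gamma_+\sum_{k=1}^N\frac1{\min_{l\le k}\sigma_l}+o_{\mathbb P}(N^2).$$
*Consequently,*
$$\frac{T_N^e}{N^2}\ \Longrightarrow\ \frac{\gamma_+\,p}{\operatorname{Re}\Lambda}\int_0^1\frac{dx}{\underline r(x)},$$
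*where $\underline r(x)$ is the height of the lowest point above $[0,x]$ of a unit Poisson process on $[0,1]\times(0,\infty)$.*

### F. Discussion

1. **The sum of settling times.** Theorem 2 gives the additive formula of [3] a quantitative form. When $\gamma>0$, its terms are set by the slowest driver ahead. The settling times of isolated pairs sum to $O(N)$ by Lemma 3, so they underestimate $T_N^e$ by a factor of order at least $N$. The limit law has infinite mean, since the integral exceeds $1/(2\underline r(1/2))$.

2. **Choice of sensitivity.** For delays uniform on $[0,\tau_{cr})$, (3) gives
$$\gamma=\int_0^1\log\frac{\cos\theta}{2\sin(\theta x/2)}\,dx,\qquad\frac a{\tilde d}=\frac{\sin^2\theta}{\cos\theta}.$$
Thus $\gamma$ decreases strictly in $a/\tilde d$ and changes sign once, numerically at $a/\tilde d\approx2.005$. The second simulation in [3] uses the Bando OVF at its steepest point, with $a/\tilde d\approx1.07$. With uniform delays, those parameters give $\gamma\approx0.57$, which is in the quadratic regime.

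3. **Order of the drivers.** Fix $m\ge1$ and move the $m$ drivers with the smallest rates to the rear. The proof of (17) is unaffected, since it does not use the positions of the slow drivers. Hence
$$T_N^e\le\gamma_+N/\sigma_{(m+1)}+o_{\mathbb P}(N^2),$$
where $\sigma_{(m+1)}$ is the $(m+1)$-th smallest rate. Divided by $N^2$, this bound converges in law to a variable with mean $\gamma_+p/(m\operatorname{Re}\Lambda)$. The benefit is a non-linear effect. In the linearized model, a disturbance of the first pair reaches the last through $G_N\cdots G_2$, which does not depend on the order of those drivers.

## VI. Concluding Remarks

For globally stable followers with a supercritical Hopf bifurcation and random delays reaching up to $\tau_{cr}$, we found that one number governs the equilibration of a long platoon: the mean logarithmic gain at the Hopf frequency. When it is negative and the OVF saturates exponentially, the equilibration time is nearly linear in $N$. When it is positive, the time to reach a small tolerance is quadratic, and is determined by the successive records of the delays.

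### Avenues for further research

At $\gamma=0$, we have shown only that $T_N^e=o_{\mathbb P}(N^2)$. For $\gamma<0$, the logarithmic factor remains to be determined. We verified (A1) and (A2) only near the steepest point of the OVF, and a subcritical bifurcation would require a different analysis. Finally, our lower bounds concern the worst initial history. It would be useful to know whether a prescribed maneuver of the leader produces the same law.

## References

[1] M. Bando, K. Hasebe, A. Nakayama, A. Shibata and Y. Sugiyama, "Dynamical model of traffic congestion and numerical simulation," *Physical Review E*, vol. 51, pp. 1035–1042, 1995.

[2] M. Bando, K. Hasebe, K. Nakanishi and A. Nakayama, "Analysis of optimal velocity model with explicit delay," *Physical Review E*, vol. 58, pp. 5429–5435, 1998.

[3] G.K. Kamath, K. Jagannathan and G. Raina, "The Modified Optimal Velocity Model: stability analyses and design guidelines," arXiv:1706.09706, 2017.

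[4] R.E. Wilson and J.A. Ward, "Car-following models: fifty years of linear stability analysis – a mathematical perspective," *Transportation Planning and Technology*, vol. 34, pp. 3–18, 2011.

[5] M. Ehrhardt and A. Tordeux, "Stability of heterogeneous linear and nonlinear car-following models," arXiv:2408.07549, 2024.

[6] A.S.V. Ramana and S.E. Jabari, "Power laws and phase transitions in heterogenous car following with reaction times," arXiv:2102.02265, 2021.

[7] E. Ben-Naim, P.L. Krapivsky and S. Redner, "Kinetics of clustering in traffic flows," *Physical Review E*, vol. 50, pp. 822–829, 1994.

[8] R.J. Deissler, "Noise-sustained structure, intermittency, and the Ginzburg–Landau equation," *Journal of Statistical Physics*, vol. 40, pp. 371–395, 1985.

[9] B. Rink and J. Sanders, "Amplified Hopf bifurcations in feed-forward networks," arXiv:1211.4725, 2012.

[10] J.K. Hale and S.M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

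[11] B.D. Hassard, N.D. Kazarinoff and Y.-H. Wan, *Theory and Applications of Hopf Bifurcation*, Cambridge University Press, 1981.

[12] V.M. Popov, "Absolute stability of nonlinear systems of automatic control," *Automation and Remote Control*, vol. 22, pp. 857–875, 1961.

[13] S.I. Resnick, *Extreme Values, Regular Variation, and Point Processes*, Springer, 1987.
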